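# The Price of Local Search in Evolutionary Bandits: Exact Regret under Concavity, Linear Depth without It

Claude

*Autonomous unpublished manuscript*

## Abstract

A protein screen reaches new designs through small edits and pays for every variant it tests on the way. Qiu et al. (2024) modelled this as a Gaussian process bandit with local search. For concave fitness they bounded the extra regret due to locality by $O(B\gamma_TD^2)$, where $B$ is the fitness range, $\gamma_T$ the information gain, and $D$ the search radius measured in steps. We determine the exact rate. In embedding dimension $d\ge2$ with noise variance $\lambda$, the optimal Bayesian regret, in the worst case over centred concave Gaussian priors, is
$$\Theta\Big(\min\big\{BT,\ d\sqrt{\lambda T}+BD+d^{4/3}(\lambda B)^{1/3}D^{2/3}\big\}\Big),$$
with absolute constants and no logarithmic factors. We then drop concavity and work directly on sequences, with one mutation per round and an arbitrary kernel. At depth $N$ the cost of locality is $O(BN(1+\gamma_T))$, which is necessary up to a logarithm. Both upper bounds come from one elimination scheme that refits its model $O(\log T)$ times.

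## 1 Introduction

Directed evolution improves a protein by editing known sequences and measuring the results. Bandit algorithms can guide these measurements, but most of their guarantees assume that any design can be tested at any time. A screen that proceeds by local edits must first travel to the design it wants to test.

**Local search and its cost.** Qiu et al. (2024) analysed this constraint under a Gaussian process (GP) prior. A search tree of depth $N$ is embedded in a ball of radius $R=L_\phi N$ in $\mathbb R^d$, where $L_\phi$ is the Lipschitz constant of the embedding. Each round searches within distance $r$ of the current point. Write $D=R/r$. Assuming concave posterior samples bounded by $B$, their main theorem gives Bayesian regret
$$O\Big(\beta_T\sqrt{\lambda T\gamma_T}+B\gamma_T(1+D^2)\Big),\qquad \beta_T=\mathbb E\|f^\star\|_k+\sqrt{d\ln T}+\sqrt{\gamma_T},\tag{1}$$
with $O(\gamma_T)$ model updates. The second term pays for a fresh local optimization after every update. This leaves open how much of that cost is necessary, and what happens without concavity.

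**Our approach.** We separate the choice of which candidates to compare from the way they are measured. An elimination scheme makes the first choice. Under concavity, the search can measure a distant candidate without reaching it: it moves part of the way, repeats the measurement there, and extrapolates. A shorter move saves travel but amplifies noise, and the best balance produces the exponent $2/3$.

**Results.**

- Under concavity we replace $B\gamma_TD^2$ by $BD+\Gamma(\lambda dB)^{1/3}D^{2/3}$, where $\Gamma=1+\min\{d,\gamma_T\}$, and we replace $\beta_T$ by $\sqrt d$ (Theorem 3.4). The term linear in $D$ involves neither the dimension nor the information gain.
- A lower bound matches this simultaneously in $T,d,D,B$ and $\lambda$ (Theorem 3.5).
- For arbitrary GP priors on sequences, the locality cost is $O(BN(1+\gamma_T))$. The statistical term also has a bound of order $\gamma_T+\ln^2T$ with an explicit coefficient (Theorem 3.6). In this generality the product $N\gamma_T$ is necessary up to a logarithm (Theorem 3.7).

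## 2 Related Work

**Bandits for protein engineering.** Yuan et al. (2022) analysed directed evolution guided by Thompson sampling for linear fitness. Qiu et al. (2024) is the closest work, and its problem formulation is our starting point.

**Bandit learning.** Without movement constraints, the standard Bayesian bound for GP bandits is $\tilde O(\sqrt{T\gamma_T})$ (Srinivas et al. 2010; Russo and Van Roy 2014). For smooth kernels in fixed dimension, rates near $\sqrt T$ are now known (Iwazaki 2025; Takeno and Iwazaki 2026; Zheng 2026). The rate $d\sqrt T$ for linear bandits on a sphere is due to Rusmevichientong and Tsitsiklis (2010); see also Zhu, Duchi and Van Roy (2026).

With finitely many arms, polylogarithmic Bayesian regret goes back to Lai (1987). Atsidakou et al. (2023) give finite-time versions, leaving the bound for correlated arms in terms of an expected inverse gap.

**Bandits with movement.** Bandits on graphs were studied by Reverdy, Srivastava and Leonard (2014) and by Zhang, Johansson and Li (2022). Movement costs in linear and kernel models appear in Cortes, Mansour and Mohri (2026) and Choi et al. (2026). A standard argument multiplies the number of switches by the cost of one trip, and we use it in Theorem 3.6. Under concavity it would give $B\gamma_TD$, which Theorem 3.4 improves. We know of no earlier bound, upper or lower, with the term $d^{4/3}D^{2/3}$.

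**Techniques we borrow.** Our confidence schedule follows Auer and Ortner (2010). Variance-based phased elimination follows Li and Scarlett (2022), and repeating a few candidates follows Calandriello et al. (2022). The short probe is a finite difference in the tradition of Kiefer and Wolfowitz (1952).

Theorem 3.6 counts near-maximizers using an inequality of Vitale (1996). Related results on Gaussian near-maximizers appear in Chatterjee (2008), Zheng (2026) and arXiv:2612.44832.

## 3 Method

### 3.1 Problem Formulation

The learner starts at the wild type $x_0\in\mathcal X$ and queries $x_1,\dots,x_T\in\mathcal X$, where $T\ge2$. Its Bayesian regret is
$$\operatorname{BayesRGT}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{\mathcal X}F-F(x_t)\Big).$$

**Assumption 3.1.** The fitness $F$ is a GP with known mean $\mu_0$ and known kernel $k$, with $k(x,x)\le\lambda$. A query at $x$ returns $F(x)$ plus independent $\mathcal N(0,\lambda)$ noise. The range $H=\max F-\min F$ satisfies $\mathbb EH\le B$.

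The variance condition holds under the usual normalization $k\le1\le\lambda$. We consider two forms of locality.

**Condition 3.2 (embedding model).** $\mathcal X\subset\mathbb R^d$ is the closed ball of radius $R$ around $x_0$, and $F$ is almost surely continuous and concave. Queries satisfy $\|x_t-x_{t-1}\|\le r$, where $D=R/r\ge1$.

**Condition 3.3 (sequence model).** $\mathcal X$ is the set of sequences within Hamming distance $N$ of $x_0$. Consecutive queries differ in at most one site.

Condition 3.2 is the setting in which (1) is analysed, where every point of the embedding ball is treated as attainable. A search satisfying the local-argmax condition of Qiu et al. can make any step of length at most $r$: given the concave score $-\|\cdot-y\|$, it must return $y$. Their concavity assumption on posterior samples implies ours, because a posterior based on finitely many noisy observations has the same null sets as the prior. We do not need their Lipschitz, sure-boundedness or interior-maximum assumptions.

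Concavity has a strong consequence for a Gaussian prior. For $y=(1-\theta)a+\theta x$ with $\theta\in[0,1]$, the variable $F(y)-(1-\theta)F(a)-\theta F(x)$ is Gaussian and nonnegative, hence constant. So, almost surely,
$$(F-\mu_0)(y)=(1-\theta)(F-\mu_0)(a)+\theta(F-\mu_0)(x).\tag{2}$$
The random part of $F$ is therefore affine, and $k$ has rank at most $d+1$. This applies to the setting of (1) as well, and is our reason for also treating Condition 3.3.

Let $\gamma_T=\sup\frac12\ln\det(I+\mathbf K/\lambda)$, the supremum being over kernel matrices of $T$ points of $\mathcal X$, with repeats allowed. Set $\rho=d+1$ in the embedding model and $\rho=\max\{1,\operatorname{rank}k\}$ in the sequence model. Define
$$\Gamma=\min\{\rho,1+\gamma_T\},\qquad h=\min\{\rho,1+\ln|\mathcal X|\}.$$
In the embedding model $h=d+1$. Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2 Meta Algorithm

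The algorithm uses a subroutine $\mathrm{Assay}(x,n)$, called an assay of *strength* $n$. It takes at least $n$ rounds and returns $F(x)$ plus independent $\mathcal N(0,\lambda/n)$ noise. Section 4 implements it with local moves and specifies a finite candidate set $\mathcal C$.

Let $\mu$ and $\sigma^2$ be the posterior mean and variance given the assay outputs so far. Put $u_j=2^j\sqrt{\lambda/T}$. Choose $J\ge1$ so that $T(4\rho+6j)\le4^j$ and $3u_j\ge\max\mu_0-\min\mu_0$ for all $j>J$.

> **Algorithm 1.** Set $A_J=\mathcal C$ and $i=0$. For stages $j=J,J-1,\dots,1$:
>
> 1. Set $\ell_j=4\min\{\rho,\ln|A_j|\}+6j$ and $n_j=\lambda\ell_j/u_j^2$.
> 2. While $2^i<n_j$, run sweep $i$ and then increase $i$ by one. *Sweep $i$:* as long as some $x\in A_j$ has $\sigma^2(x)>\lambda2^{-i-1}$, call $\mathrm{Assay}(x,2^i)$.
> 3. Set $A_{j-1}=\{x\in A_j:\mu(x)\ge\max_{A_j}\mu-3u_j\}$.
>
> In stage $0$, go to a point of $A_0$ and keep querying it. Stop as soon as $T$ rounds have been used.

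Posterior variances do not depend on observed values, so those values are needed only in step 3. A *model update* is an execution of step 3 with new data.

### 3.3 Regret Theory under GP Fitness

**Theorem 3.4.** Under Assumption 3.1 and Condition 3.2, Algorithm 1 makes at most $\min\{1+\log_2T,\,5\gamma_T\}$ model updates, and
$$\operatorname{BayesRGT}(T)\le C\Big(\sqrt{\lambda Td\,\Gamma}+BD+\Gamma(\lambda dB)^{1/3}D^{2/3}\Big).$$

**Theorem 3.5.** Let $d\ge2$, $D\ge1$ and $0<B\le2\sqrt{\lambda d}$. There is a centred prior satisfying Assumption 3.1 and Condition 3.2 under which, for every $T$, every algorithm has
$$\operatorname{BayesRGT}(T)\ge c\min\Big\{BT,\ d\sqrt{\lambda T}+BD+d^{4/3}(\lambda B)^{1/3}D^{2/3}\Big\}.$$

**Rate of regret.** Since $\Gamma\le d+1$ and the regret never exceeds $BT$, the two theorems match up to absolute constants. The restriction on $B$ excludes no centred prior. Indeed, by (2) such a prior has $H=2R\|\nabla F\|$, and each coordinate of $R\nabla F$ has variance at most $\lambda$.

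The third term can dominate. For $B=\lambda=1$, $D=d^2$ and $T=d^3$, the three terms are $d^{5/2}$, $d^2$ and $d^{8/3}$. The optimal regret is then of order $T^{8/9}$, while the bound (1) exceeds $T$.

**Comparison with (1).** When $\gamma_T\ge1$, Theorem 3.4 is never weaker than (1), up to constants. This is immediate for the first two terms. The third equals $(B\Gamma D^2)^{1/3}(\Gamma\sqrt{\lambda d})^{2/3}$, which is at most $B\Gamma D^2+\sqrt{\lambda Td\Gamma}$ because $\Gamma\le T$.

**Removing concavity.** In the sequence model, let $w=\mathbb E\max(F-\mu_0)$. Let $s^2$ be the smallest nonzero value of $\operatorname{Var}(F(x)-F(y))$, and set $\kappa=w/s^2$. If all these variances vanish, set $\kappa=0$.

**Theorem 3.6.** Under Assumption 3.1 and Condition 3.3, Algorithm 1 obeys the same bound on model updates, and
$$\operatorname{BayesRGT}(T)\le C\min\Big\{\sqrt{\lambda Th\Gamma},\ \lambda\kappa(\gamma_T+\ln^2T)\Big\}+CBN(1+\gamma_T).$$

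The first entry of the minimum matches the usual bound for unconstrained queries. The second has no explicit dependence on the dimension or the number of sequences, and the algorithm does not use $\kappa$.

**Theorem 3.7.** Let $N\ge3$, let $K\ge2$ be even, and let $\lambda=1$. There is a centred prior in the sequence model with $\gamma_T\le\frac K2\ln(1+T/K)$ such that, with $B=\mathbb EH$, every algorithm has
$$\operatorname{BayesRGT}(T)\ge cBNK\qquad\text{for all }T\ge KN\ln K.$$
This holds even if each query may mutate any earlier query, as in a branching tree search.

## 4 Full Algorithm

### 4.1 Short Probes in the Embedding Model

Choose a finite set $\mathcal C\ni x_0$ with $\mathbb E[\max_{\mathcal X}F-\max_{\mathcal C}F]\le\sqrt{\lambda/T}$. It exists by continuity and dominated convergence.

The search rests at an *anchor* $a$, initially $x_0$. If step 3 of stage $j$ removes the anchor, the search walks straight to a point of $A_{j-1}$, which becomes the new anchor. This takes at most $3D$ rounds, which we assign to stage $j$. Stage $0$ queries the anchor.

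To run $\mathrm{Assay}(x,n)$, put
$$\theta=\min\{1,(n/D)^{1/3}\},\qquad y=a+\theta(x-a),\qquad p=\lceil2n/\theta^2\rceil.$$
Query $a$ for $p$ rounds, walk straight to $y$, query $y$ for $p$ rounds, and walk back. From the two sample means form
$$\mu_0(x)+\theta^{-1}\Big[\bar Y_y-\mu_0(y)-(1-\theta)\big(\bar Y_a-\mu_0(a)\big)\Big].$$
By (2), this is $F(x)$ plus independent centred Gaussian noise of variance at most $2\lambda/(\theta^2p)\le\lambda/n$. Add artificial Gaussian noise to make the variance exactly $\lambda/n$, and return the result.

The number of rounds used is at most
$$2p+2\lceil2\theta D\rceil\le8n+8n^{1/3}D^{2/3}.\tag{3}$$
Every query in stage $j$ lies in the convex hull of $A_j$.

### 4.2 Mutation Walks in the Sequence Model

Group together sequences whose fitness differences are deterministic. Let $\mathcal C$ contain one sequence of largest mean from each group, so that $\max_{\mathcal C}F=\max_{\mathcal X}F$ almost surely.

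To run $\mathrm{Assay}(x,n)$, walk to $x$ through the wild type in at most $2N$ steps, query $x$ for $n$ rounds, and return the average.

## 5 Limitations

Our guarantees concern an elimination rule, and we claim nothing new about the Thompson sampling instance of Qiu et al. The algorithm knows the prior and the horizon. It may enumerate exponentially many candidates, so the results bound measurements and not computation.

The lower bounds concern local steps and do not cover recombination. The locality term in the sequence model is matched only up to a logarithm. We report no experiments.

## 6 Conclusion

Under concavity, local search costs one crossing of the search region plus a probing term of order $D^{2/3}$, and both are necessary. On general sequence landscapes, the worst-case cost is the product of depth and information gain, up to a logarithm.

## Appendix A. Proof of Theorem 3.4

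Sections A.1–A.3 apply to both models. We imagine the algorithm continuing past round $T$, so that every $A_j$ is defined, but we charge only the first $T$ rounds. We also regard all stages $j>J$ as executed. By the choice of $J$, they make no queries and remove no candidates.

### A.1 Number of Assays

Let $m_i$ be the number of assays of sweep $i$ begun within the first $T$ rounds. Let $I_j$ be the set of sweeps in stage $j$. Write $\ln_+=\max\{\ln,0\}$.

**Lemma A.1.** On every run:

(a) $\sum_im_i\le1+5\gamma_T$, and at most $5\gamma_T$ assays are completed by round $T$.

(b) $m_i\le\min\{25\Gamma,|A_j|,T\}$ for $i\in I_j$.

(c) $m_i\ln_+\big(T/(m_i2^i)\big)\le250\gamma_T$ whenever $m_i\ge1$.

The proof is in Appendix D. Each model update requires a new completed nonempty sweep, and such a sweep has $2^i\le T$. Together with (a), this proves the bound on updates.

### A.2 Regret Decomposition

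For $j\ge1$, let $E_j$ be the event that $|A_j|\ge2$ and $\max_{A_j}|F-\mu|>u_j$ at step 3 of stage $j$.

At that moment $\sigma^2\le u_j^2/\ell_j$ on $A_j$. Condition on the assay outputs so far. A union bound shows that the deviation has probability at most $|A_j|e^{-\ell_j/2}$. The posterior covariance has rank at most $\rho$, so by Cauchy–Schwarz the probability is also at most $\mathbb P(\chi^2_\rho>\ell_j)\le2^{\rho/2}e^{-\ell_j/4}$. The smaller of these is at most $e^{-3j/2}\le4^{-j}$. Hence
$$\mathbb P(E_j)\le4^{-j}\,\mathbb P(|A_j|\ge2).\tag{4}$$

Let $G_j$ be the event that no $E_{j'}$ with $j'\ge j$ occurs, where $E_0=\emptyset$. Put $\Delta(x)=\max_{\mathcal C}F-F(x)$.

Suppose $A_j$ contains a maximizer over $\mathcal C$ and $E_j$ does not occur. Then that maximizer survives step 3, and every survivor has $\Delta\le5u_j$. By induction, on $G_{j+1}$,
$$A_j\text{ contains a maximizer over }\mathcal C,\qquad\max_{A_j}\Delta\le\min\{10u_j,H\}.\tag{5}$$

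Call a round *counted* unless it is a walking round of the sequence model. A counted round of stage $j$ has $\Delta(x_t)\le\max_{A_j}\Delta$. In the embedding model this follows from concavity.

Let $T_j$ be the number of counted rounds of stage $j$ up to time $T$. By (4), almost surely only finitely many $E_j$ occur. If $j^*$ is the largest such index, every counted round from stage $j^*$ onward costs at most $10u_{j^*}$, because the active sets are nested. Therefore
$$\sum_{t\text{ counted}}\Delta(x_t)\le\sum_{j\ge0}\mathbf 1_{G_j}T_j\max_{A_j}\Delta+10T\sum_{j\ge1}u_j\mathbf 1_{E_j}.\tag{6}$$
By (4) and (5), the last term and the term $j=0$ each have expectation at most $10\sqrt{\lambda T}$.

### A.3 Regression Error

Let $W_j=\sum_{i\in I_j}m_i2^i$. Every $i\in I_j$ has $2^i<n_j$, so
$$u_jW_j\le\frac{2\lambda}{u_j}\max_{i\in I_j}m_i\ell_j.\tag{7}$$
Lemma A.1(b) and $\ell_j\le4h+6j$ now give
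$$\sum_{j\ge1}u_j\min\{T,W_j\}\le\sqrt{\lambda T}\sum_{j\ge1}\min\big\{2^j,\ C\Gamma(h+j)2^{-j}\big\}\le C\sqrt{\lambda Th\Gamma}.\tag{8}$$
For the last step, split the sum at $j_0=\lceil\frac12\log_2(h\Gamma)\rceil$. We have $j_0\le Ch$, since $\ln\Gamma\le\ln\rho\le h$.

### A.4 Search Error

Now assume Condition 3.2, so that $\Gamma\le h=d+1$. By (3) and Lemma A.1(b), for $j\ge1$,
$$T_j\le8\min\{T,W_j\}+C\Gamma n_j^{1/3}D^{2/3}+3D\,\mathbf 1\{\text{the anchor moves in stage }j\}.$$
We insert this into (6), using (5). The first term is covered by (8).

*Anchor moves.* Suppose the anchor moves in stage $j$ and $G_j$ holds. Two posterior means then differ by more than $3u_j$, and each is within $u_j$ of the true value. So $H>u_j$. The total contribution is at most
$$\sum_{j:\,u_j<H}30Du_j\le60DH.$$

*Probes.* It remains to bound $\sum_{j\ge1}P_j$, where
$$P_j=\min\{u_j,H\}\,\Gamma D^{2/3}(\lambda\ell_j/u_j^2)^{1/3}.$$

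For $j\le h$ we have $\ell_j\le10h$. Summing geometric series on both sides of $u_j=H$ gives $\sum_j\min\{u_j,H\}u_j^{-2/3}\le CH^{1/3}$. Hence
$$\sum_{j\le h}P_j\le C\Gamma(\lambda hH)^{1/3}D^{2/3}.$$

For $j>h$ we have $\Gamma\le j$ and $\ell_j\le10j$. Using $\min\{u_j,H\}\le H^{2/3}u_j^{1/3}$ and $\lambda/u_j=2^{-j}\sqrt{\lambda T}$, we get
$$\sum_{j>h}P_j\le C(HD)^{2/3}(\lambda T)^{1/6}\sum_{j\ge1}(j^42^{-j})^{1/3}\le C\big(HD+\sqrt{\lambda T}\big).$$

### A.5 Final Regret Bound

Take expectations, using $\mathbb EH\le B$ and $\mathbb EH^{1/3}\le B^{1/3}$. Replacing $\max_{\mathcal C}F$ by $\max_{\mathcal X}F$ adds at most $\sqrt{\lambda T}$. Since $h\le2d$, the theorem follows. ∎

## Appendix B. Proof of Theorem 3.6

By Lemma A.1(a), there are at most $2+5\gamma_T$ walks, including the one in stage $0$. Each costs at most $2NH$, which gives the term $CBN(1+\gamma_T)$. For $j\ge1$ we have $T_j\le\min\{T,W_j\}$, so (6) and (8) give the first entry of the minimum.

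If $|\mathcal C|=1$, counted rounds cost nothing. Otherwise we use the following lemma, proved in Appendix D.

**Lemma B.1.** For every $u\ge0$, $\ \mathbb E\,|\{x\in\mathcal C:\Delta(x)\le u\}|\le e^{2\kappa u}$.

Let $\nu_j=|\{x\in\mathcal C:\Delta(x)\le10u_j\}|\ge1$. On $G_{j+1}$ we have $|A_j|\le\nu_j$, and the counted rounds of stage $j$ cost nothing if $\nu_j=1$. The lemma gives
$$\mathbb P(\nu_j\ge2)\le\min\{1,e^{20\kappa u_j}-1\}\le40\kappa u_j.\tag{9}$$
So stage $0$ contributes at most $400\kappa Tu_0^2=400\lambda\kappa$ to the expectation of (6).

For $i\in I_j$, the inequality $2^i<T\ell_j4^{-j}$ implies $6j\le5\ln_+(T/2^i)+5\ln\ell_j$. Since $\ln\ell\le\ell/10+2$,
$$\ell_j\le8\ln|A_j|+10\ln_+(T/2^i)+20.\tag{10}$$

Call a stage $j\ge1$ *coarse* if $20\kappa u_j\ge1$, and *fine* otherwise. Over the coarse stages, $\sum1/u_j\le40\kappa$. Comparing two candidates gives $w\ge s/\sqrt{2\pi}$. Also $s\le2\sqrt\lambda$, so $\kappa\ge1/(6\sqrt\lambda)$. There are therefore at most $\log_2T$ fine stages.

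*Coarse stages.* For $m_i\ge1$, use $\ln_+(T/2^i)\le\ln_+(T/(m_i2^i))+\ln m_i$ in (10). Lemma A.1 then gives
$$m_i\ell_j\le18m_i\ln|A_j|+C(1+\gamma_T).$$
Put $\zeta_j=(\ln\nu_j-20\kappa u_j)_+$. Lemma B.1 and Markov's inequality give $\mathbb P(\zeta_j>z)\le e^{-z}$, so $\mathbb E\zeta_j\le1$. On $G_j$, (7) yields
$$u_jW_j\le C\lambda\Big[\kappa\sum_{i\in I_j}m_i+\frac{(1+\gamma_T)(1+\zeta_j)}{u_j}\Big].$$
By Lemma A.1(a), the expected sum over coarse stages is at most $C\lambda\kappa(1+\gamma_T)$.

*Fine stages.* On $G_j$ we have $m_i\le\min\{\nu_j,T\}$. Since $\min\{\nu,T\}\ln\nu\le\nu(1+\ln T)$ for $\nu\ge1$, (10) gives $m_i\ell_j\le C\nu_j\ln T$. Moreover,
$$\mathbb E[\nu_j\mathbf 1\{\nu_j\ge2\}]\le2(\mathbb E\nu_j-1)\le80\kappa u_j.$$
By (7), each fine stage contributes at most $C\lambda\kappa\ln T$ in expectation.

*Failures.* Let $\varphi=\sum_j\mathbb P(E_j)$. From (4), (5) and (9),
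$$\mathbb P(E_j)\le4^{-j}(40\kappa u_j+\varphi).$$
Summing over $j$ gives $\varphi\le40\kappa u_0+\varphi/3$, so $\varphi\le60\kappa u_0$. Together with (4), this gives
$$Tu_j\mathbb P(E_j)\le\min\{70\lambda\kappa,\ \lambda/u_j\}.$$
Use the first bound for fine stages and the second for coarse stages. The total is at most $C\lambda\kappa\ln T$.

Adding these contributions bounds the expectation of (6) by $C\lambda\kappa(\gamma_T+\ln^2T)$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 3.5

Rescale so that $x_0=0$, $R=1$ and $r=1/D$. Put $b=B/2$ and $F(x)=\langle\xi,x\rangle$, with $\xi\sim\mathcal N(0,b^2I/d)$. Then $k(x,x)\le\lambda$ and $\sqrt{2/\pi}\,b\le\mathbb E\|\xi\|\le b$, so Assumption 3.1 holds.

After $n$ rounds of any algorithm, the posterior is $\mathcal N(\hat\xi_n,\Sigma_n)$, where
$$\Sigma_n^{-1}=\frac d{b^2}I+\frac{V_n}\lambda,\qquad V_n=\sum_{t\le n}x_tx_t^\top.$$
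It suffices to prove a lower bound $c\min\{bT,Q\}$ for each of the three terms $Q$ separately.

**Travel.** The first round costs $\mathbb E\|\xi\|$ in expectation. For $t\le D/2$ we have $\|x_t\|\le1/2$, so round $t$ costs at least $\|\xi\|/2$. The regret is therefore at least $cb\min\{T,D\}$.

**Probing.** We show that a slow path stays close to a low-dimensional subspace, and so learns little about the other directions.

Put $q=\lfloor d/2\rfloor\ge d/3$. Split the first $n$ rounds into at most $q$ consecutive blocks of length at most $\lceil n/q\rceil$. Each query is within $n/(qD)$ of the first query of its block, and these first queries span at most $q$ dimensions. Hence the eigenvalues $v_1\ge\dots\ge v_d$ of $V_n$ satisfy, on every run,
$$\sum_{l>q}v_l\le\frac{n^3}{q^2D^2}.$$
With $\alpha=b^2/(\lambda d)$, it follows that
$$\mathbb E\|\hat\xi_n\|^2=b^2-\mathbb E\operatorname{tr}\Sigma_n=\frac{b^2}d\,\mathbb E\sum_l\frac{\alpha v_l}{1+\alpha v_l}\le b^2\Big(\frac12+\frac{9b^2n^3}{\lambda d^4D^2}\Big).$$

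Let $n^*=\frac15(\lambda d^4D^2/b^2)^{1/3}$. For $0\le n\le n^*$ we get $\mathbb E\|\hat\xi_n\|\le0.76b$, while $\mathbb E\|\xi\|\ge0.79b$. The expected reward in round $n+1$ is at most $\mathbb E\|\hat\xi_n\|$. So the regret is at least $0.03\,b\min\{T,n^*\}$, and $bn^*=\frac15d^{4/3}(\lambda b)^{1/3}D^{2/3}$.

**Estimation.** This part adapts the argument of Rusmevichientong and Tsitsiklis (2010) to all $b$ and $T$.

Condition on the full history. Let $\Pi$ be the projection onto a hyperplane orthogonal to $\hat\xi_T$. Let $M$ and $p$ be the conditional expectations of $\|\xi\|$ and $\|\Pi\xi\|$, and put $z=\frac1T\sum_t\|\Pi x_t\|^2$.

Jensen's inequality gives $M^2\ge\|\hat\xi_T\|^2+p^2$. It also shows that the conditional regret $\mathcal R$ is at least $T\big(M-\|\hat\xi_T\|\sqrt{1-z}\big)$. By Cauchy–Schwarz, $\|\hat\xi_T\|\sqrt{1-z}+p\sqrt z\le M$. Also $M-\|\hat\xi_T\|\ge p^2/(2M)$. Thus
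$$\mathcal R\ge T\max\{p\sqrt z,\ p^2/(2M)\}.$$

Conditionally, $\Pi\xi$ is a centred Gaussian vector, so $p^2\ge\frac2\pi\operatorname{tr}(\Pi\Sigma_T\Pi)$. Apply $e^\top\Sigma_Te\ge1/(e^\top\Sigma_T^{-1}e)$ to an orthonormal basis of the hyperplane, and then the inequality between arithmetic and harmonic means. This gives
$$p^2\ge\frac2\pi\cdot\frac{(d-1)^2}{d^2/b^2+Tz/\lambda}.$$

If $Tz/\lambda\ge d^2/b^2$, then $Tp\sqrt z\ge d\sqrt{\lambda T/(4\pi)}$. Otherwise $p^2\ge b^2/(4\pi)$. By Markov's inequality, $M\le2b$ with probability at least $1/2$. Hence
$$\mathbb E\mathcal R\ge\tfrac12\min\Big\{d\sqrt{\lambda T/(4\pi)},\ bT/(16\pi)\Big\}.\qquad∎$$

### C.2 Proof of Theorem 3.7

Use binary sequences made of $K$ blocks of $N$ sites. The $a$-th *peak* is the sequence in which exactly the sites of block $a$ are mutated. Give the peaks independent $\mathcal N(0,1)$ fitness, and set $F=0$ elsewhere. Then $s=1$, $B=2w$, $1/(2\pi)\le w^2\le2\ln(K+1)$, and $\gamma_T\le\frac K2\ln(1+T/K)$.

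Before reaching peak $a$, the algorithm must query a sequence with exactly $l$ mutations in block $a$ for every integer $N/2<l<N$. These are at least $N/4$ queries of fitness zero. They are distinct for different peaks, because no sequence has more than $N$ mutations.

List the peaks in order of first visit, followed by the unvisited peaks in index order. Unvisited peaks are independent of everything observed, so the listed values are independent standard Gaussians. Let $M_1$ and $M_2$ be the positive parts of the maxima of the first and second halves of the list.

If at most $K/2$ peaks are visited, every round costs at least $M_2-M_1$. Otherwise at least $KN/8$ rounds cost at least $M_2$ each. So the regret is at least
$$\min\{T(M_2-M_1)_+,\ KNM_2/8\}.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}(\max F)\le1$. By the Paley–Zygmund inequality, $\max F\ge w/2$ with probability at least $1/32$. By Lemma B.1, the best two candidates are within $1/(256w)$ of each other with probability at most $1/64$.

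Both events are invariant under permutations of the list. By symmetry between its halves, with probability at least $1/128$ we have both $M_2\ge w/2$ and $M_2-M_1\ge1/(256w)$. For $T\ge KN\ln K$ we have $T/w\ge KNw/4$, and the theorem follows. ∎

## Appendix D. Omitted Proofs

### D.1 Proof of Lemma A.1

An assay of strength $n$ changes the posterior covariance exactly as $n$ ordinary queries would. Each assay in sweep $i$ therefore multiplies $\det(I+\mathbf K/\lambda)$ by $1+2^i\sigma^2(x)/\lambda>3/2$. The completed assays have total strength at most $T$, so there are at most $2\gamma_T/\ln(3/2)\le5\gamma_T$ of them. At most one assay is incomplete. This proves (a).

After an assay of strength $2^i$ at $x$, its variance falls from at most $\lambda2^{-i}$ to at most $\lambda2^{-i-1}$. So no point is assayed twice in a sweep, and $m_i\le|A_j|$. Clearly $m_i\le T$.

Now let $m=m_i\ge1$. Let $\Sigma$ be the posterior covariance matrix of the $m$ assayed points at the start of the sweep, and put $\mathbf G=2^i\Sigma/\lambda$. Then $\operatorname{tr}\mathbf G\le m$ and $\ln\det(I+\mathbf G)\ge m\ln(3/2)\ge2m/5$.

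Suppose $p$ eigenvalues of $\mathbf G$ exceed $1/5$. Bound $\ln(1+v)$ by $\sqrt v$ for those eigenvalues and by $1/5$ for the others. This gives $2m/5\le m/5+\sqrt{pm}$, so $p\ge m/25$. Since $p\le\rho$, we get $m\le25\rho$. Together with (a), this proves (b).

For (c), put $q=\lfloor T/(m2^i)\rfloor$, and consider the design that repeats each of the $m$ points $q2^i$ times. The prior covariance dominates $\Sigma$, so
$$2\gamma_T\ge\ln\det(I+q\mathbf G)\ge\frac m{25}\ln(1+q/5)\ge\frac m{125}\ln(1+q)\ge\frac m{125}\ln_+\frac T{m2^i}.\qquad∎$$

### D.2 Proof of Lemma B.1

We use the inequality of Vitale (1996): every finite family of centred jointly Gaussian variables $(Z_x)$ satisfies
$$\mathbb E\exp\max_x\big(Z_x-\tfrac12\mathbb EZ_x^2\big)\le\exp\big(\mathbb E\max_xZ_x\big).$$

Write $F(x)=\mu_0(x)+\langle\xi,\psi_x\rangle$, with $\xi$ a standard Gaussian vector. Distinct candidates satisfy $\|\psi_x-\psi_y\|\ge s$. Let $S_x$ be the set of $\xi$ for which $\Delta(x)\le u$, and fix $\tau>2u/s^2$.

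We claim that the translates $S_x+\tau\psi_x$, for $x\in\mathcal C$, are disjoint. Take $\xi\in S_x$ and $\xi'\in S_y$ with $x\ne y$. Add the inequality $F(x)-F(y)\ge-u$ at $\xi$ to the inequality $F(y)-F(x)\ge-u$ at $\xi'$. The means cancel, leaving
$$\langle\xi-\xi',\psi_x-\psi_y\rangle\ge-2u.$$
If $\xi+\tau\psi_x=\xi'+\tau\psi_y$, the left side would equal $-\tau\|\psi_x-\psi_y\|^2<-2u$. This proves the claim.

A Gaussian change of variables, disjointness and Vitale's inequality now give
$$\sum_x\mathbb P(\xi\in S_x)=\sum_x\mathbb E\Big[\mathbf 1\{\xi\in S_x+\tau\psi_x\}\,e^{\tau\langle\xi,\psi_x\rangle-\tau^2\|\psi_x\|^2/2}\Big]\le\mathbb E\max_xe^{\tau\langle\xi,\psi_x\rangle-\tau^2\|\psi_x\|^2/2}\le e^{\tau w}.$$
Letting $\tau$ decrease to $2u/s^2$ completes the proof. ∎
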